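# Finite-Time Collapse of Landmarks under Transport Noise of Finite Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how smooth the noise must be for the stochastic landmark equations of Arnaudon, Holm and Sommer to have global solutions. The kernel is smooth and radial, for example Gaussian, so the deterministic landmarks never collide. In dimension at least three, for every even $N\ge 6$ and every $s<N/2$, we construct one noise field of class $C^s$ and an initial state from which, with high probability, all $N$ landmarks collide in finite time with diverging energy. The noise, the initial energy and the collision time can be arbitrarily small. Conversely, noise with $N+1$ bounded derivatives always gives global solutions. The required smoothness therefore grows linearly with the number of landmarks. In the same dimensions, we also obtain a single $C_c^\infty$ noise field for which no energy bound is uniform in the number of landmarks.

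## 1. Introduction

This work concerns the lifetime of solutions in the stochastic version of Large Deformation Diffeomorphic Metric Mapping (LDDMM) proposed in [AHS19], following [Hol15]. In that model, a shape is transported by its own velocity and by prescribed Eulerian noise fields $\sigma_1,\dots,\sigma_J$. For $N$ distinct landmarks $\mathbf q_i\in\mathbb R^d$ with momenta $\mathbf p_i$, the equations are

$$
\begin{aligned}
d\mathbf q_i&=\frac{\partial h}{\partial \mathbf p_i}\,dt+\sum_l\sigma_l(\mathbf q_i)\circ dW^l_t,\\
d\mathbf p_i&=-\frac{\partial h}{\partial \mathbf q_i}\,dt-\sum_l D\sigma_l(\mathbf q_i)^T\mathbf p_i\circ dW^l_t,
\end{aligned}
\qquad
h=\frac12\sum_{i,j}(\mathbf p_i\cdot\mathbf p_j)K(\mathbf q_i-\mathbf q_j).
\tag{1.1}
$$

An attraction of this model is that the same noise fields can be used at every resolution of the shape.

It is stated in [AHS19, Section 3.1] that bounded $C^2$ noise fields meet the standard Lipschitz and linear growth conditions for a unique strong solution. However, the drift is quadratic in the momenta, so global existence needs a separate argument. Without noise, it follows from conservation of $h$ [You10], but the noise does not conserve $h$. The question matters for the bridge methods of [AHS19, AMSS22], which use the law of the process at a fixed later time.

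Global existence is better understood for other landmark models. Additive forcing of the momenta is treated in [TV12, Via13]. Riemannian Brownian motion of two landmarks is treated in [HHS24], and [HS26] shows that its completeness threshold for Matérn kernels does not depend on $N$. Landmark spaces that are geodesically complete but stochastically incomplete are constructed in [HPS26], using kernels that are not $C^2$.

For transport noise, wave breaking was studied in [CH18], in an equation whose deterministic solutions already break. In other equations, transport noise delays or prevents blow-up [FGL21, BT22]. Explosion caused by noise is known for suitably chosen planar drifts [Sch93]; see also [CES26] for explosion from exceptional initial points. We know of no earlier example of explosion in (1.1) with a smooth kernel.

We use the following class of kernels throughout. It contains the Gaussians and their finite positive sums.

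**Assumption 1.** The kernel is $K(x)=\int e^{i\omega\cdot x}\rho(\omega)\,d\omega$, where $\rho\ge0$ is radial and $0<\int(1+|\omega|)^j\rho\,d\omega<\infty$ for all $j\geq 0$.

In our main result, $C^s$ denotes the Hölder space when $s$ is not an integer.

**Theorem 1.1 (Collapse).** *Let $d\ge3$, $N=2n\ge6$, $0<s<n$ and $0<\eta<1$. There exist a vector field $\sigma$ supported in $\{|x|\le\eta\}$, with $\|\sigma\|_{C^s}\le\eta$, and an initial state of $N$ distinct landmarks with $h\le\eta$, with the following property. With probability at least $1-\eta$, the solution of (1.1) with the single noise field $\sigma$ has lifetime $T\le\eta$, its landmarks stay in $\{|x|\le\eta\}$, and*

$$
\lim_{t\uparrow T}h=\infty,\qquad \lim_{t\uparrow T}\mathbf q_i=0\quad(i=1,\dots,N).
$$

The field $\sigma$ is $C^\infty$ near the landmarks at all times before $T$, so local uniqueness is not an issue. Taking $n=3$ shows that six landmarks in $\mathbb R^3$ can explode under one compactly supported $C^2$ field. The next theorem shows that the linear dependence on $N$ is of the right order.

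**Theorem 1.2 (Global existence).** *Let $d\ge1$, $N\ge2$ and $\sigma_1,\dots,\sigma_J\in C_b^{N+1}$. From every initial state with distinct landmarks, (1.1) has a unique global strong solution, and the landmarks almost surely never collide. Moreover, $\mathbb E h_t\le e^{Ct}h_0$, where $C$ depends on $N$, $K$ and the noise.*

For $d\ge3$, the smoothness needed by $N\ge6$ landmarks thus lies between $\lfloor N/2\rfloor$ and $N+1$. (For odd $N$, add a landmark with zero momentum at the origin.) Infinitely smooth noise excludes explosion for each $N$, but it need not give uniform control.

**Corollary 1.3.** *Let $d\ge3$. There is one noise field $\sigma\in C_c^\infty$ such that, for every $j\ge3$, some initial state of $2j+2$ landmarks satisfies*

$$
h_0\le2^{-j},\qquad \mathbb P\Big(\sup_{t\le2^{-j}}h_t\ge j\Big)\ge1-2^{1-j}.
$$

The example consists of two regular $n$-gons of small radius $r$, at heights $\pm z$ and with opposite vertical momenta $\pm p$. By symmetry, the energy detects $p$ only through $zp$ and $r^np$. A $C^s$ field can detect the much larger quantity $r^\kappa p$, for $s<\kappa<n$.

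As the polygons approach each other, $p$ grows until the noise throws them apart. Their speed is then multiplied by a random factor, whose law was computed by McKean [McK63] for integrated Brownian motion. We design the noise so that each bounce also twists the polygons, which brings them back together, and shrinks them, which keeps $r^np$ small. Infinitely many bounces then occur in finite time. Products of McKean's factors are a standard tool for reflected Langevin processes [Jac10]. Our contribution is to realise them inside (1.1).

### Plan of this work

Section 2 proves Theorem 1.2. Section 3 reduces the dynamics by symmetry, constructs the noise and describes the two phases of the motion. Section 4 iterates these phases to prove Theorem 1.1 and Corollary 1.3. The estimates for the individual phases are proved in Appendix A.

## 2. Landmarks with Smooth Noise

### 2.1. An Interpolation Inequality

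Write the momentum as $m=\sum_i\mathbf p_i\delta_{\mathbf q_i}$, and set

$$
\langle m,F\rangle=\sum_i\mathbf p_i\cdot F(\mathbf q_i),\qquad \|m\|_K^2=\int|\hat m|^2\rho\,d\omega=2h.
$$

**Lemma 2.1.** *There is a constant $C=C(N,K)$, independent of the landmark positions, such that $|\langle m,F\rangle|\le C\|F\|_{C_b^{N-1}}\|m\|_K$.*

*Proof.* It suffices to treat scalar $m$ and $F$. Kergin's interpolation theorem [Ker80], in the form of [MM80], states that the polynomial

$$
\sum_{j=0}^{N-1}\int_{\Delta_j}D^jF\Big(\sum_{i=1}^{j+1}t_i\mathbf q_i\Big)[x-\mathbf q_1,\dots,x-\mathbf q_j]\,dt
$$

agrees with $F$ at every $\mathbf q_i$. Here $\Delta_j$ is the standard simplex, with total mass $1/j!$. If $m$ is supported in $\{|x|\le R\}$, it follows that

$$
|\langle m,F\rangle|\le C_R\|F\|_{C^{N-1}(|x|\le R)}\,\mu(m),\qquad \mu(m):=\max_{|\alpha|<N}|\langle m,x^\alpha\rangle|.
\tag{2.1}
$$

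Suppose the lemma fails along a sequence $m_\nu$. After passing to a subsequence, the landmarks split into clusters of bounded diameter whose mutual distances tend to infinity. Translate the clusters into a fixed ball and call the resulting measures $m_{\nu,a}$. Normalise so that $\sum_a\mu(m_{\nu,a})=1$. By (2.1), failure of the lemma forces $\|m_\nu\|_K\to0$.

Applied to exponentials, (2.1) gives

$$
|\hat m_{\nu,a}(\omega)|\le C(1+|\omega|)^{N-1}e^{R|\operatorname{Im}\omega|}.
$$

Along a further subsequence, these transforms converge locally uniformly, and in $L^2(\rho)$, to entire functions $\Phi_a$. The normalisation shows that some $\Phi_a$ has a nonzero Taylor coefficient. Cross terms between clusters vanish in the limit by the Riemann–Lebesgue lemma. Hence $\|m_\nu\|_K^2\to\sum_a\int|\Phi_a|^2\rho>0$, a contradiction. ∎

### 2.2. The Energy Estimate

*Proof of Theorem 1.2.* The Itô coefficients are locally Lipschitz, so there is a unique maximal solution with distinct landmarks. Let $X_l$ be the phase-space vector field multiplying $dW^l$. Then

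$$
X_l\langle m,F\rangle=\langle m,\,DF\,\sigma_l-D\sigma_l\,F\rangle .
$$

Apply this identity up to twice to $F=e^{-i\omega\cdot x}e_\alpha$. Lemma 2.1 gives

$$
|X_l^j\hat m(\omega)|\le C(1+|\omega|)^{N+1}\sqrt h,\qquad j=0,1,2.
$$

Integrating against $\rho$ yields $|X_l^2h|\le Ch$. The deterministic drift preserves $h$, so $e^{-Ct}h$ is a nonnegative local supermartingale up to the lifetime. In particular, $h$ is almost surely bounded on bounded time intervals up to the lifetime.

The velocity $u=K*m$ satisfies $\|u\|_{C_b^1}\le C\sqrt h$. While $h$ stays below a fixed level, the processes $\mathbf q_i$, $\log(1+|\mathbf p_i|^2)$ and $\log|\mathbf q_i-\mathbf q_j|$ therefore have bounded drift and diffusion coefficients. This excludes explosion and collision. Fatou's lemma gives the bound on $\mathbb Eh_t$. ∎

## 3. A Symmetric Landmark System

We now begin the proof of Theorem 1.1. It suffices to take $d=3$. In higher dimensions, we use the subspace $\mathbb R^3\times\{0\}$ and multiply the noise by a cutoff in the remaining variables.

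### 3.1. Reduction by Symmetry

Assumption 1 gives $K(x)=k(|x|^2)$, with $k$ smooth and $k'(0)<0<k''(0)$. Multiplying $K$ by a positive constant amounts to rescaling the momenta, so we assume $-4nk'(0)=1$.

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Let $\Gamma$ be the group of order $2n$ generated by

$$
(y,z)\mapsto(e^{2\pi i/n}y,z),\qquad (y,z)\mapsto(\bar y,-z).
$$

If $\sigma$ is $\Gamma$-equivariant, then $(g\mathbf q,g\mathbf p)_{g\in\Gamma}$ solves (1.1) whenever $(\mathbf q,\mathbf p)$ solves the stochastic Hamiltonian system with Hamiltonian and stochastic potential

$$
H=\frac12\sum_{g\in\Gamma}K(\mathbf q-g\mathbf q)\,\mathbf p\cdot g\mathbf p=\frac h{2n},\qquad \phi=\mathbf p\cdot\sigma(\mathbf q).
$$

Write $\mathbf q=(re^{i\theta},z)$ and $\xi=-\log r$. Let $A,L,p$ be the momenta conjugate to $\xi,\theta,z$, and put $B=zp$. The $2n$ landmarks are distinct when $r>0$ and $0<\theta<\pi/n$, even if $z=0$.

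**Proposition 3.1.** *The reduced Hamiltonian has the form*

$$
H=\tfrac14A^2+\tfrac12z^2Q+r^2R_1+r^{2n}R_2\,p^2,\qquad Q=\alpha(z)p^2+\gamma(z)(L^2-A^2).
\tag{3.1}
$$

*Here $\alpha,\gamma$ are smooth and even, with $\alpha(0)=1$ and $\gamma(0)>0$. The term $R_1$ is a quadratic form in $(A,B,L)$ with coefficients smooth in $(r^2,\theta,z^2)$, and $R_2$ is smooth in $(r^2,\theta)$.*

*Proof.* For $0\le j<n$, put $\psi_j=2\pi j/n$ and $\psi_j'=\psi_j+2\theta$. Set $x_j=2r^2(1-\cos\psi_j)$ and $x_j'=2r^2(1-\cos\psi_j')$. The horizontal momentum is $e^{i\theta}(-A+iL)/r$, so

$$
\begin{aligned}
2H={}&p^2\sum_j\big[k(x_j)-k(x_j'+4z^2)\big]+\frac{A^2+L^2}{r^2}\sum_jk(x_j)\cos\psi_j\\
&+\frac1{r^2}\sum_jk(x_j'+4z^2)\big[(A^2-L^2)\cos\psi_j'+2AL\sin\psi_j'\big].
\end{aligned}
$$

Summing a trigonometric polynomial of degree less than $n$ over either set of angles gives $n$ times its mean. Taylor expansion in $r^2$ therefore gives $\sum_j[k(x_j)-k(x_j')]=2r^{2n}R_2$.

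The rest of the coefficient of $p^2$ is divisible by $z^2$, and equals $n[k(0)-k(4z^2)]$ at $r=0$. The other terms are smooth in $r^2$, and at $r=0$ they equal

$$
-nk'(0)(A^2+L^2)-nk'(4z^2)(A^2-L^2).
$$

This proves (3.1), with $z^2\alpha=n[k(0)-k(4z^2)]$ and $z^2\gamma=n[k'(4z^2)-k'(0)]$. ∎

### 3.2. The Noise Field

Choose $\kappa$ and $0<\delta<1/10$ such that

$$
s<\kappa_-:=\kappa(1+\delta)^{-2},\qquad \kappa_+:=\kappa(1+\delta)<n.
$$

For a large parameter $\ell_0$ and $w=0,1,\dots$, define

$$
\ell_w^8=(1+\delta)^w\ell_0^8,\qquad f_w(\xi,\theta)=\exp\big(-\kappa\ell_w^8-\xi/\ell_w-\ell_w^2\theta\big).
$$

Set $b_0=\ell_0^8$. For $w\ge1$, take numbers

$$
b_w\in[\ell_w^8,(1+\delta/2)\ell_w^8],
\tag{3.2}
$$

which will be chosen in Section 4.2. We call $[b_w+1,b_{w+1}]$ *window $w$*, and $[b_w,b_w+1]$ *step $w$*.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define $f=f_w$ when $\xi$ is in window $w$, and $f=\chi(\xi-b_0)f_0$ when $\xi\le b_0+1$. On step $w\ge1$, define

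$$
\log f=(1-\chi(\xi-b_w))\log f_{w-1}+\chi(\xi-b_w)\log f_w.
$$

For large $\ell_0$ and $0<\theta<\pi/n$, we have $f_w\le e^{-c\ell_w^8}f_{w-1}$ on step $w$ and window $w$. Consequently,

$$
r^{\kappa_+}\le f\le r^{\kappa_-}\qquad(\xi\ge b_0+1).
\tag{3.3}
$$

In the sector $0<\theta<\pi/n$, set

$$
\sigma=\chi_1(\theta)\chi_2(z)f(\xi,\theta)\,\partial_z .
$$

The cutoff $\chi_1\in C_c^\infty(0,\pi/n)$ equals one on $I=[\frac{\pi}{4n},\frac{3\pi}{4n}]$. The cutoff $\chi_2\in C_c^\infty(-\eta/2,\eta/2)$ equals one for $|z|\le\eta/4$. The images of the sector under $\Gamma$ are disjoint, so we extend $\sigma$ equivariantly, and by zero elsewhere.

This field is smooth off the vertical axis, is supported in $r\le e^{-\ell_0^8}$, and satisfies

$$
|D^j\sigma|\le C_{j,\eta}\,\xi^jr^{\kappa_--j}\qquad(j\ge0).
\tag{3.4}
$$

Since $\kappa_->s$, we have $\sigma\in C^s$, and $\|\sigma\|_{C^s}\to0$ as $\ell_0\to\infty$, uniformly in the choice (3.2).

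### 3.3. Flights and Bounces

From now on, $c$ and $C$ denote positive constants depending only on $K,n,\kappa,\delta,\chi$, and $\ell_0$ is sufficiently large. For a phase of the motion starting in window $w$, we write $\ell=\ell_w$. A quantity is *negligible*, and denoted by $\mathcal E$, if it is bounded in absolute value by $e^{-c\ell^4}$.

The cutoffs $\chi_1,\chi_2$ will equal one along the motion, so $\phi=pf$. Both lemmas below start at a stopping time at which $\xi$ is in window $w$ and

$$
\Big|\theta-\frac\pi{2n}\Big|\le\frac\pi{8n},\qquad e^{-\ell^4}\le|\phi|\le e^{-\ell^4/2}.
\tag{3.5}
$$

Probabilities are conditional on the past. In these lemmas and their proofs, a subscript $0$ on a dynamical variable denotes its value at the start of the phase.

During a *flight*, the noise is negligible, and the polygons separate and return.

**Lemma 3.2 (Flight).** *Suppose that $B_0=v>0$ and*

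$$
\max\Big(1,\frac v{2\ell}\Big)\le A_0\le\ell^{-1/6}v,\qquad \tfrac12\ell^2v\le L_0\le e^{\ell^2}.
\tag{3.6}
$$

*End the flight at the first time when $B<0$ and $|\phi|=e^{-\ell^4}$. With probability at least $1-\ell^{-2}$, the following hold.*

1. *The duration is at most $C\ell^8/v$. The variable $\xi$ is increasing, and its total increase lies between $c\ell^7$ and $C\ell^{8-1/6}$.*
2. *Throughout the flight, $|z|+|\theta-\theta_0|\le C\ell^{-2}$, and $A,L,H$ change negligibly. At the end, $B=-v+\mathcal E$.*
3. *If the flight meets no step, the values of $\xi$ at which $|\phi|\ge e^{-2\ell^4}$ form a set of length at most $C\ell^4$.*
4. *If the flight reaches $b_{w+1}$ with $|\phi|<e^{-2\ell^4}$, it ends beyond $b_{w+1}+c\ell^7$.*

During a *bounce*, the noise reverses the sign of $B$. We use the following classical result [McK63, Gol71]. Let $\beta$ be a standard Brownian motion. Let $\tau_*$ be the first positive zero of $\tau+\int_0^\tau\beta$, and let $-G$ be the slope at that zero. Then

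$$
\mathbb P(G\in dx)=\frac3{2\pi}\frac{x^{3/2}}{1+x^3}\,dx\quad(x>0),\qquad \mathbb P(\tau_*>t)\le Ct^{-1/4}.
\tag{3.7}
$$

In particular,

$$
\mathbb EG^{-1}=\tfrac12,\qquad \mathbb EG^{-3/2}=3^{-1/2}.
\tag{3.8}
$$

**Lemma 3.3 (Bounce).** *Suppose that $[\xi_0-\ell^6,\xi_0+\ell^6]$ lies in window $w$, and that*

$$
B_0=-v,\qquad 1\le v\le2e^{\ell^2},\qquad |A_0|\le2\ell^{-1/6}v,\qquad |L_0|\le2e^{\ell^2}.
$$

*End the bounce when $|\phi|$ first returns to $|\phi_0|$. After enlarging the probability space if necessary, there is a variable $G$ with the law in (3.7), independent of the past, such that the following hold with probability at least $1-C\ell^{-2}$.*

1. *The duration is at most $C\ell^6/v$, and $|\xi-\xi_0|<\ell^6$ throughout.*
2. *Throughout the bounce, $z$ is negligible, $H=A^2/4+B^2/2+\mathcal E$, and the variables $\theta$, $A-B/\ell$ and $L-\ell^2B$ change negligibly.*
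3. *At the end, $B=(1+O(\ell^{-1/6}))Gv$. Also, $\ell^{-1}\le G\le\ell^6$.*

Both lemmas are proved in Appendix A.

**Remark 3.4 (Role of the steps).** Regularity forces $\log f$ to decrease at an average rate of at least $s$ in $\xi$. The iteration needs the much smaller slope $1/\ell$ at each bounce, to keep $A$ small compared with $v$. We therefore concentrate the decrease in short steps and arrange for them to be crossed during flights.

## 4. Collapse in Finite Time

### 4.1. Iterating the Two Phases

Start a bounce from the state

$$
\xi=(1+\delta/2)\ell_0^8,\quad \theta=\frac\pi{2n},\quad \phi=e^{-\ell_0^4},\quad B=-\ell_0^{11},\quad A=B/\ell_0,\quad L=0.
\tag{4.1}
$$

If the conclusions of Lemma 3.3 hold, it ends with $B=v_1\in[\ell_0^{10}/2,\,2\ell_0^{17}]$ and $A=v_1/\ell_0+\mathcal E$, and (3.6) is satisfied.

We then run *cycles* $j=1,2,\dots$, each consisting of a flight followed by a bounce. Denote the values of $B,A,L,\ell$ at the start of cycle $j$ by $v_j,A_j,L_j,\ell(j)$. We abandon the iteration at the first of the following failures.

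- **(F1)** A phase violates the conclusions of its lemma.
- **(F2)** A flight ends within distance $2\ell_w^6$ of some $b_w$, $w\ge1$.
- **(F3)** A bounce ends with $A>\ell^{-1/6}B$.

We check by induction that the lemmas remain applicable until a failure occurs. A flight crosses at most one step. In the absence of (F1) and (F2), its endpoint satisfies the hypotheses on $\xi,\phi,A,B,L$ in Lemma 3.3. A completed cycle then gives

$$
\begin{aligned}
v_{j+1}&=(1+O(\ell(j)^{-1/6}))\,G_jv_j,\\
A_{j+1}&=A_j+\frac{v_j+v_{j+1}}{\ell(j+1)}+\mathcal E,\\
L_{j+1}&=L_j+\ell(j+1)^2(v_j+v_{j+1})+\mathcal E .
\end{aligned}
\tag{4.2}
$$

These relations give the lower bounds in (3.6). The upper bound on $A$ is the absence of (F3).

Each cycle increases $\xi$ by at least $c\ell(j)^7$. Hence at most $C\ell_w$ cycles start in window $w$. Since $\ell_w$ grows geometrically,

$$
\ell(j)\ge c(j+\ell_0).
\tag{4.3}
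$$

Also, (4.2) and $G_j\le\ell(j+1)^6$ imply $L_{j+1}\le\ell(j)^7L_j$. Thus $\log L_j\le Cj\log\ell(j)\le\ell(j)^2$, which is the remaining bound in (3.6). Finally, the total change in $\theta$ is at most $C\sum_j(j+\ell_0)^{-2}\le C/\ell_0$, so (3.5) persists.

### 4.2. The Probability of Failure

**Proposition 4.1.** *The numbers $b_w$ can be chosen so that the probability of any failure is at most $C\ell_0^{-1/4}$.*

*Proof.* The estimates for (F1) and (F3) hold for every choice in (3.2). By (4.3), the probability of (F1) is at most $C\sum_{j\ge0}(j+\ell_0)^{-2}\le C/\ell_0$.

For (F3), put $U_j=\ell(j)A_j/v_j$ if the bounce preceding cycle $j$ takes place and satisfies Lemma 3.3. Put $U_j=0$ otherwise. Then $U_1\le2$, and (4.2) gives

$$
U_{j+1}\le1+\frac65\,\frac{U_j+2}{G_j}.
$$

The variable $G_j$ is independent of $U_j$; if its bounce does not take place, we use an independent copy. By (3.8), $\frac65\|G_j^{-1}\|_{3/2}=\frac65\,3^{-1/3}<0.84$. Therefore $\sup_j\|U_j\|_{3/2}\le C$.

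Failure (F3) means that $U_j>\ell(j)^{5/6}$ for some $j$. By Markov's inequality and (4.3), this has probability at most

$$
C\sum_j(j+\ell_0)^{-5/4}\le C\ell_0^{-1/4}.
$$

For (F2), choose each $b_w$ uniformly in the left half of the interval (3.2), independently of the others and of the Brownian motion. Fix $w\ge1$. Consider a *reference run* with the same randomness, but with $b_w$ moved to the right endpoint of (3.2). It is independent of the actual $b_w$, and the two runs agree until $\xi$ reaches that value.

At most $C\ell_w$ flights of the reference run start in window $w-1$ with $\xi\le(1+\delta/4)\ell_w^8$. Except with probability $C/\ell_w$, they all satisfy Lemma 3.2, and then none of them meets a step. For each such flight, take the set in Lemma 3.2(3), together with the interval of radius $2\ell_w^6$ around its endpoint. The union $\mathcal B_w$ of these sets has length at most $C\ell_w^7$ and is independent of $b_w$.

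Suppose that the first failure of the actual run is (F2) at $b_w$. By Lemma 3.2(1), the offending flight started in window $w-1$. Either it ends before $b_w$, within distance $2\ell_w^6$, or it reaches $b_w$. In the second case, Lemma 3.2(4) forces $|\phi|\ge e^{-2\ell_{w-1}^4}$ there. Outside the exceptional event above, both cases give $b_w\in\mathcal B_w$.

This failure therefore has probability at most $C/\ell_w+C\ell_w^7/\ell_w^8$. Summing over $w$ gives $C/\ell_0$. By Fubini's theorem, the same bound holds for some deterministic sequence $(b_w)$. ∎

### 4.3. The Collision Time

*Proof of Theorem 1.1.* Fix the sequence given by Proposition 4.1. Let $Z_j=\ell(j)^8/v_j$ if cycle $j$ starts, and $Z_j=0$ otherwise. A completed cycle lasts at most $CZ_j$. By (4.2),

$$
Z_1\le2\ell_0^{-2},\qquad Z_{j+1}\le\frac54\,\frac{Z_j}{G_j}.
$$

Since $\mathbb EG_j^{-1}=1/2$, we obtain $\mathbb E\sum_jZ_j\le C\ell_0^{-2}$. The initial bounce lasts at most $C\ell_0^{-5}$. For large $\ell_0$, with probability greater than $1-\eta$, no failure occurs and infinitely many cycles are completed by a time $T\le\eta$.

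On this event, $\xi\to\infty$ and $|z|\le C\ell(j)^{-2}\to0$. The landmarks therefore stay in $\{|x|\le\eta\}$ and converge to the origin. Moreover, $Z_j\to0$ almost surely, so

$$
A_j\ge\frac{v_j}{2\ell(j)}=\frac{\ell(j)^7}{2Z_j}\to\infty .
$$

During flight $j$, we have $H\ge A_j^2/4-1$. During the following bounce, $A-B/\ell\ge A_j$, so $H\ge cA_j^2-1$. Hence $h=2nH\to\infty$ as $t\uparrow T$.

It remains to make the initial energy small. During the initial bounce, $B$ passes through zero. By (4.1) and Lemma 3.3(2), both $A$ and $H$ are negligible at that moment. Thus, on the event above, the first time $S$ at which $h\le\eta$ precedes $T$.

Apply the strong Markov property at $S$, on the open set where the landmarks are distinct and off the axis. It shows that some deterministic state with $h\le\eta$ leads to the stated conclusions with probability at least $1-\eta$. The bounds on $\sigma$ were proved in Section 3.2. ∎

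### 4.4. One Smooth Field for All Resolutions

*Proof of Corollary 1.3.* Apply Theorem 1.1 with $n=j+1$, $s=j$ and $\eta=2^{-j}$. Multiply the resulting field by $1-\chi(\xi-R)$. The new field $\sigma^{(j)}$ is smooth, and (3.4) shows that $\|\sigma^{(j)}\|_{C^j}\le2^{1-j}$ for large $R$.

On the event of Theorem 1.1, the energy reaches $j$ before $T$, and $\xi$ is bounded up to that time. For large $R$, the solution driven by $\sigma^{(j)}$ therefore reaches energy $j$ by time $2^{-j}$, without leaving $\{|x|\le2^{-j}\}$, with probability at least $1-2^{1-j}$.

Translate these balls, together with their fields and initial states, so that they are disjoint and lie in a bounded set. The sum of the fields converges in every $C^k$ and agrees with the $j$-th field on the $j$-th ball. It is the required $\sigma$. ∎

## 5. Discussion and Outlook

For smooth radial kernels and $d\ge3$, no fixed finite smoothness of the noise guarantees global solutions of (1.1) at every resolution. Gaussian noise fields, one of the choices in [AHS19], are covered by Theorem 1.2 for each $N$. Corollary 1.3 shows that smoothness of the noise alone does not give an energy estimate that survives as $N\to\infty$.

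Our noise field is constructed for the purpose. The initial state is symmetric and tightly clustered, with large momenta that nearly cancel. We do not know whether explosion can occur from an open set of initial states, in the plane, or for the cubic B-spline fields also used in [AHS19]. The exact threshold between $\lfloor N/2\rfloor$ and $N+1$ remains open. So does the existence of a curve or surface that explodes under $C^\infty$ noise with a Gaussian kernel.

## Appendix A. Estimates for the Two Phases

### A.1. The Equations up to Negligible Terms

Both proofs take place in the region

$$
\mathcal R=\big\{b_w+1\le\xi\le2\ell^8,\ \ \theta\in I,\ \ |z|\le\ell^{-1},\ \ |A|,|B|,|L|,|\phi|\le e^{3\ell^2}\big\}.
$$

By (3.3), the quantities $r$, $f$ and $r^np=r^n\phi/f$ are negligible there. This is where we use $\kappa_+<n$. Multiplication by a fixed polynomial in $\ell,A,B,L$ preserves negligibility. Proposition 3.1 therefore gives

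$$
\begin{aligned}
\dot\xi&=(\tfrac12-\gamma z^2)A+\mathcal E,\qquad\qquad \dot\theta=\gamma z^2L+\mathcal E,\\
\dot p&=-z\big(Q+\tfrac12z\,\partial_zQ\big)+\mathcal Ep+\mathcal Ez,\\
dA&=-\phi\,\partial_\xi\log f\,dW+\mathcal E\,dt,\\
dL&=-\phi\,\partial_\theta\log f\,dW+\mathcal E\,dt,\\
dB&=\phi\,dW+\big[O\big(z^2(A^2+B^2+L^2)\big)+\mathcal E\big]dt .
\end{aligned}
\tag{A.1}
$$

The noise term in $dz$ is $f\,dW$. All noise coefficients depend only on $\xi,\theta,p$, which have finite variation, so the Itô and Stratonovich integrals agree. The definition of $f$ also gives, in $\mathcal R$,

$$
-C\ell^8\le\partial_\xi\log f\le-\frac1{2\ell},\qquad -2\ell^2\le\partial_\theta\log f<0.
\tag{A.2}
$$

### A.2. The Flight

*Proof of Lemma 3.2.* Stop at the end of the flight, or earlier if the process exits $\mathcal R$, the elapsed time reaches $\ell^9/v$, or $|\phi|$ reaches $2e^{-\ell^4/2}$.

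Before this time, the noise coefficients of $z,A,B,L$ are negligible. Since the drift preserves $H$, Itô's formula and (3.1) show that $H$ has negligible drift and diffusion coefficients. The same holds for $A$ and $L$ by (A.1). By Doob's inequality, these three quantities change negligibly with probability at least $1-\ell^{-2}$. We work on this event.

Initially, $z=Bf/\phi$ is negligible. Hence (3.1) and (3.6) give, throughout the stopped flight,

$$
z^2Q=v^2+\mathcal E,\qquad Q\asymp p^2+L_0^2.
$$

In particular, $z$ does not change sign. Define $a=\operatorname{arsinh}(p/L_0)$. Since $z\partial_zQ=O(z^2Q)$, equation (A.1) shows that $a$ is monotone, with $\dot a$ opposite in sign to $z$, and that

$$
|\dot a|\asymp v,\qquad |z|\asymp\frac v{L_0\cosh a},\qquad \dot\xi\asymp A_0 .
\tag{A.3}
$$

Thus $|z|\le C\ell^{-2}$ and $|B|\le Cv$. Also,

$$
|\theta-\theta_0|\le C\frac v{L_0}\int_{\mathbb R}\frac{da}{\cosh^2a}+\mathcal E\le C\ell^{-2}.
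$$

By (A.1) and (A.2), $f$ decreases along the motion. Until $p$ vanishes, $|p|$ decreases as well, so $|\phi|\le|\phi_0|$. After that, $B<0$, and $|\phi|\le e^{-\ell^4}$ by the definition of the flight.

It follows from (3.3) that $|a|\le C\ell^8$. The elapsed time is therefore at most $C\ell^8/v$, and $\xi-\xi_0\le C\ell^{8-1/6}$. These bounds exclude all three early stops.

At both ends of the flight, $|p|\ge e^{-\ell^4}r^{-\kappa_-}$. Thus $|a|\ge c\ell^8$ at both ends, with opposite signs. By (A.3), the increase in $\xi$ is at least $c\ell^8A_0/v\ge c\ell^7$. At the end, $z$ is negligible, so $B=-v+\mathcal E$. This proves (1) and (2).

For (3), consider the times at which $|\phi|\ge e^{-2\ell^4}$. At such times, $|p|\ge L_0$ and $z$ is negligible. Within a window, we then have

$$
\Big|\frac d{dt}\log|p|\Big|\ge cv,\qquad \Big|\frac d{dt}\log f\Big|\le\frac v\ell .
$$

At these times, $\log|\phi|\in[-2\ell^4,0]$ decreases at rate at least $cv$ before the zero of $p$, and increases at rate at least $cv$ after it. Their total duration is at most $C\ell^4/v$, which proves (3).

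For (4), at $\xi=b_{w+1}$ we have $fL_0\cosh a\le|\phi|+fL_0\le2e^{-2\ell^4}$. By (A.3), $|da/d\xi|\le C\ell$. Therefore, at $\xi=b_{w+1}+x$,

$$
|\phi|\le2e^{-2\ell^4+C\ell x}.
$$

For $x\ge1$, the drop across the step improves this bound by a factor $e^{-c\ell^8}$. Hence $|\phi|<e^{-\ell^4}$ for $0\le x\le c'\ell^7$, with some $c'>0$. ∎

### A.3. The Bounce

*Proof of Lemma 3.3.* Stop at the end of the bounce, or earlier if the process exits $\mathcal R$, the elapsed time reaches $\ell^7$, or $|\xi-\xi_0|$ reaches $\ell^6$. Until then, $f=f_w$. While $|\phi|\ge|\phi_0|$, the height $z=Bf/\phi$ is negligible. Thus (3.1) and (A.1) give assertion (2).

Set

$$
Y=\log|\phi|,\qquad V=-B-\frac A{2\ell},\qquad g=1+\frac1{2\ell^2}.
$$

Equations (A.1) become

$$
\dot Y=V+\mathcal E,\qquad dV=-g\phi\,dW+\mathcal E\,dt,\qquad V_0=v(1+O(\ell^{-7/6})).
$$

In particular, $|\phi|$ initially increases. Introduce

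$$
\tau=\frac{g^2}{V_0^2}\int_0^t\phi^2\,dt',\qquad X=\frac{g^2(\phi^2-\phi_0^2)}{2V_0^3},\qquad \lambda=\frac{g^2\phi_0^2}{V_0^3}\in[e^{-3\ell^4},1].
$$

By the Dambis–Dubins–Schwarz theorem, $-g\int_0^t\phi\,dW=V_0\beta(\tau)$ up to the stopping time, where $\beta$ is a Brownian motion independent of the past. Consequently, for a deterministic $\varepsilon=e^{-c\ell^4}$,

$$
\frac V{V_0}=1+\beta+\mathcal E,\qquad \Big|\frac{dX}{d\tau}-1-\beta\Big|\le\varepsilon,\qquad \frac{dt}{d\tau}=\frac1{V_0(2X+\lambda)}.
\tag{A.4}
$$

Define $X^-(\tau)=(1-\varepsilon)\tau+\int_0^\tau\beta$ for all $\tau\ge0$. Then $X^-\le X\le X^-+2\varepsilon\tau$ until the stop. Let $\tau_-$ be the first positive zero of $X^-$, and write its slope there as $-(1-\varepsilon)G$. By Brownian scaling, $G$ has exactly the law in (3.7).

We claim that, with probability at least $1-C\ell^{-2}$,

$$
\begin{gathered}
\tau_-\le\ell^8,\qquad G\ge\ell^{-1},\qquad \sup_{\tau\le2\ell^8}|\beta(\tau)|\le\ell^5,\\
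\sup_{\tau\le\sqrt\varepsilon}|\beta(\tau_-+\tau)-\beta(\tau_-)|\le\varepsilon^{1/8},\qquad \int_0^\infty\frac{d\tau}{2|X^-|+\lambda}\le\ell^6 .
\end{gathered}
\tag{A.5}
$$

The first two bounds follow from (3.7). The next two follow from Doob's inequality and the strong Markov property.

For the last bound, $X^-(\tau)$ is Gaussian with mean $(1-\varepsilon)\tau$ and variance $\tau^3/3$. For $\tau\le1$, its density on $[-\tau/4,\tau/4]$ is bounded by an absolute constant. For $\tau\ge1$, its density is everywhere at most $C\tau^{-3/2}$. Hence

$$
\mathbb E\frac1{2|X^-(\tau)|+\lambda}\le
\begin{cases}
(\tau/2+\lambda)^{-1}+C\log(e/\lambda),&\tau\le1,\\
C\tau^{-3/2}\log(e\tau/\lambda),&\tau\ge1.
\end{cases}
$$

The integral has expectation at most $C\log(e/\lambda)\le C\ell^4$. Markov's inequality proves the claim.

Work on the event (A.5), on which also $G\le\ell^6$. The following bounds hold up to the stopping time. On $(0,\tau_-)$ we have $X>0$, and $X(\tau_-)\le2\varepsilon\ell^8$. On $[\tau_-,\tau_-+\sqrt\varepsilon]$,

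$$
\frac{dX}{d\tau}=-G+\mathcal E\le-\frac1{2\ell}.
$$

Since $X\ge0$, the stop occurs before $\tau_-+\sqrt\varepsilon$. By (A.4) and (A.5), the elapsed time satisfies

$$
t\le\frac1{V_0}\Big[\ell^6+\ell\log\Big(1+\frac{4\varepsilon\ell^8}\lambda\Big)\Big]\le\frac{C\ell^6}v .
$$

We also have $|V|\le C\ell^5v$ and $X\le C\ell^{13}$. Assertion (2) gives

$$
B-B_0=\frac{V_0-V}g+\mathcal E,\qquad A-A_0=\frac{V_0-V}{g\ell}+\mathcal E .
\tag{A.6}
$$

Thus $|A|,|B|,|L|,|\phi|\le e^{2\ell^2}$, and $0\le Y-Y_0\le2\ell^4$. Integrating $\dot\xi=A/2+\mathcal E$ yields

$$
2(\xi-\xi_0)=\Big(A_0+\frac{V_0}{g\ell}\Big)t-\frac{Y-Y_0}{g\ell}+\mathcal E=O(\ell^{6-1/6}).
$$

These bounds exclude every early stop and prove (1).

The bounce therefore ends at a value of $\tau$ in $[\tau_-,\tau_-+\sqrt\varepsilon]$, where $V=-GV_0+\mathcal E$. By (A.6),

$$
B=-v+\frac{(1+G)V_0}g+\mathcal E=Gv+O(\ell^{-7/6})(1+G)v .
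$$

Since $G\ge\ell^{-1}$, this proves (3). ∎
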